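# A short complexity proof for a second-order Mehrotra-type predictor–corrector algorithm for semi-definite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short and elementary proof of the complexity theorem of Yang, Liu and Zhang for their second-order Mehrotra-type algorithm for semi-definite programming (SDP). The algorithm starts from a strictly feasible point in a wide neighbourhood defined by the Schatten 1-norm, with parameters $\tau\le 1/4$ and $\beta\le 1/2$. If its scalings lie in the commutative class and have condition number $\mathrm{cond}(G)\le\kappa^2$, it reduces the duality gap by a factor $\varepsilon$ within $\lceil 2\kappa\sqrt n\,(\beta\tau)^{-1}\log\varepsilon^{-1}\rceil$ iterations. The proof tests the new iterate against an orthogonal projector and reads the Newton equation entry by entry. A variation shows that, when the largest admissible step is taken, the Helmberg–Kojima–Monteiro directions need only $\mathcal O(\sqrt n\log\varepsilon^{-1})$ iterations instead of $\mathcal O(n\log\varepsilon^{-1})$.

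**Keywords:** semi-definite programming; Mehrotra-type predictor–corrector algorithm; wide neighbourhood; orthogonal projector; complexity bound

*AMS Subject Classifications:* 90C22; 90C51

## 1. Introduction

Semi-definite programming (SDP) is the optimization of a linear function over an affine section of the cone of positive semi-definite matrices. Interior-point methods were carried over to it by Alizadeh [2] and by Nesterov and Nemirovskii [11]. The best-known primal–dual search directions are the Nesterov–Todd (NT) direction [12] and the Helmberg–Kojima–Monteiro (HKM) directions [4,5,9]. Monteiro and Zhang [10] analysed them together, as members of a commutative class.

Practical codes work in wide neighbourhoods of the central path and use Mehrotra's corrector [8]. Ai and Zhang [1] showed for monotone linear complementarity problems that a wide neighbourhood is compatible with an $\mathcal O(\sqrt n\log\varepsilon^{-1})$ bound. Li and Terlaky [6] extended this to SDP, and Liu and Liu [7] obtained the same bound for a second-order method with the NT direction. Yang, Liu and Zhang [15] then introduced a neighbourhood based on the Schatten 1-norm. For a Mehrotra-type algorithm in it they proved the bound $\mathcal O(\kappa\sqrt n\log\varepsilon^{-1})$, where $\kappa^2$ bounds a condition number of the scaling. This gives $\mathcal O(\sqrt n\log\varepsilon^{-1})$ for NT and $\mathcal O(n\log\varepsilon^{-1})$ for HKM. Pirhaji *et al.* [13] obtained the same two bounds for a related algorithm. For recent work on wide neighbourhoods with NT scaling, see [14].

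In this paper, we prove the theorem of [15] using only the spectral theorem and the Cauchy–Schwarz and arithmetic–geometric mean inequalities. The original proof relies on Weyl's monotonicity theorem, singular value inequalities for sums and products, a similarity lemma adapted from [6], a calculus of Lyapunov operators and imported condition number estimates. Two observations replace all of these.

- The quantity defining the neighbourhood equals a trace against an orthogonal projector. A trace is linear and ignores skew-symmetric parts, so each error term is bounded by the Cauchy–Schwarz inequality.
- After diagonalizing the iterate and balancing its primal and dual parts, one scalar identity bounds both the predictor and the corrector.

The resulting step size bound is $\beta\tau/(\kappa\sqrt n)$, against $4\beta\tau^2/(5\kappa\sqrt n)$ in [15]. The projector also records where the small eigenvalues lie. We use this to prove the bound $\mathcal O(\sqrt n\log\varepsilon^{-1})$ for the HKM directions with the largest admissible step. We are not aware of an earlier proof of that bound.

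Several ingredients have known origins. The projector argument is the one behind Fan's comparison of the eigenvalues of a matrix with those of its Hermitian part [3], and its rank-one case is standard in SDP [9,16]. Squaring the Newton equation and using orthogonality is also standard [9,10]. The scalar estimates in Section 4.2 follow [1,15]. Everything we use is proved below.

Section 2 contains the projector lemma, and Section 3 recalls the problem and the algorithm. Section 4 proves the complexity theorem. Section 5, which is not needed for that proof, treats the HKM directions, and Section 6 concludes.

### 1.1 Notations

| Symbol | Meaning |
|---|---|
| $\mathcal S^n$ | the real symmetric $n\times n$ matrices |
| $A\bullet B$ | $\mathrm{Tr}(A^{\mathrm T}B)$ |
| $\Vert M\Vert_F$, $\Vert M\Vert_1$ | the Frobenius norm and the Schatten 1-norm |
| $H(M)$, $H_P(M)$ | $(M+M^{\mathrm T})/2$ and $H(PMP^{-1})$ |
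| $t^+$, $t^-$ | $\max\{t,0\}$ and $\min\{t,0\}$; for $M\in\mathcal S^n$, $M^\pm$ is obtained by applying these to the eigenvalues |
| $\lambda_i(M)$ | the eigenvalues of $M$ |

## 2. Some properties of orthogonal projectors

By a projector we mean an orthogonal projector of $\mathbb R^n$, possibly zero. A projector $\Pi$ is symmetric, has diagonal entries in $[0,1]$, and satisfies $\|\Pi U\|_F\le\|U\|_F$. Hence, for all $M,U,V\in\mathbb R^{n\times n}$,

$$\mathrm{Tr}(\Pi M)=\mathrm{Tr}(\Pi H(M)),\qquad |\mathrm{Tr}(\Pi UV)|\le\|U\|_F\|V\|_F. \tag{1}$$

**Lemma 2.1** *Let $X,S\succ0$ and $\theta\in\mathbb R$. Let $\Pi$ be the projector onto the span of the eigenvectors of $XS$ with eigenvalues below $\theta$. Then*

$$\sum_i(\theta-\lambda_i(XS))^+=\mathrm{Tr}\,\Pi(\theta I-XS).$$

*Proof* The matrix $XS$ is similar to $X^{1/2}SX^{1/2}$, so it is diagonalizable with real eigenvalues. Extend an orthonormal basis of the range of $\Pi$ to one of $\mathbb R^n$. In this basis $\theta I-XS$ is block triangular, and both sides equal the trace of its leading block. ∎

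## 3. SDP problem and algorithm

### 3.1 SDP problem

Let $b\in\mathbb R^m$ and $C,A_1,\dots,A_m\in\mathcal S^n$, with the $A_i$ linearly independent. The primal and dual problems are

$$\min\{C\bullet X: A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq0\},\qquad \max\Big\{b^{\mathrm T}y:\sum_i y_iA_i+S=C,\ S\succeq0\Big\}.$$

Let $\mathcal F^0$ be the set of feasible triples $(X,y,S)$ with $X,S\succ0$, and put $\mu=X\bullet S/n$. The neighbourhood of [15] is

$$\mathcal N_1(\tau,\beta)=\Big\{(X,y,S)\in\mathcal F^0:\ \sum_i(\tau\mu-\lambda_i(XS))^+\le\beta\tau\mu\Big\}.$$

The sum here equals $\|(\tau\mu I-X^{1/2}SX^{1/2})^+\|_1$.

The scaling matrix $P$ is taken from the commutative class $\mathfrak C(X,S)=\{P\succ0:PXSP^{-1}\in\mathcal S^n\}$. The NT direction corresponds to $P^2XP^2=S$, and the HKM directions to $P=X^{-1/2}$ and $P=S^{1/2}$. The condition number in the theorem is the ratio $\mathrm{cond}(G)$ of the extreme eigenvalues of the operator

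$$G=L_{P^{-1}SP^{-1}}^{-1}L_{PXP}\quad\text{on }\mathcal S^n,\qquad\text{where } L_A(Z)=H(AZ).$$

For $M\in\mathcal S^n$, the Newton system (in scaled form, [15, (11)–(12)]) is

$$A_i\bullet\Delta X=0\ \ (1\le i\le m),\qquad \sum_i\Delta y_iA_i+\Delta S=0,\qquad H_P(X\Delta S+\Delta XS)=M. \tag{2}$$

The predictor $(\Delta X^a,\Delta y^a,\Delta S^a)$ solves (2) with $M=R_c^-+\sqrt n\,R_c^+$, where $R_c=\tau\mu I-H_P(XS)$. The corrector $(\Delta X^c,\Delta y^c,\Delta S^c)$ solves (2) with $M=-H_P(\Delta X^a\Delta S^a)$. We check in Section 4.3 that (2) is uniquely solvable. Put

$$(X(\alpha),y(\alpha),S(\alpha))=(X,y,S)+\alpha(\Delta X^a,\Delta y^a,\Delta S^a)+\alpha^2(\Delta X^c,\Delta y^c,\Delta S^c),$$

and $\mu(\alpha)=X(\alpha)\bullet S(\alpha)/n$. A step $\bar\alpha\in(0,1]$ is *admissible* if, for every $\alpha\in[0,\bar\alpha]$,

$$\mu(\bar\alpha)\le\mu(\alpha)\qquad\text{and}\qquad(X(\alpha),y(\alpha),S(\alpha))\in\mathcal N_1(\tau,\beta).$$

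### 3.2 Algorithm

**Algorithm 1** (Yang, Liu and Zhang [15])

*Input:* $0<\tau\le1/4$, $0<\beta\le1/2$, $0<\varepsilon<1$, and $(X^0,y^0,S^0)\in\mathcal N_1(\tau,\beta)$. Put $k=0$.

1. Stop if $X^k\bullet S^k\le\varepsilon\,X^0\bullet S^0$.
2. Select $P\in\mathfrak C(X^k,S^k)$ and compute the predictor and the corrector.
3. Find the largest admissible step $\bar\alpha$.
4. Take $(X(\bar\alpha),y(\bar\alpha),S(\bar\alpha))$ as the next iterate, increase $k$ by one and return to Step 1.

## 4. Complexity analysis

Fix an iterate in $\mathcal N_1(\tau,\beta)$ and a scaling with $\mathrm{cond}(G)\le\kappa^2$, where necessarily $\kappa\ge1$. The linear constraints hold for every $\alpha$, so only $X(\alpha)$ and $S(\alpha)$ need to be followed.

### 4.1 Scaling procedure

Replace each primal matrix $Z\in\{X,\Delta X^a,\Delta X^c\}$ by $PZP$, and each dual matrix $Z\in\{S,\Delta S^a,\Delta S^c\}$ by $P^{-1}ZP^{-1}$. This conjugates every primal–dual product by $P$, so it preserves traces and eigenvalues of such products and turns $H_P$ into $H$. The new product $XS$ is symmetric, so $X$ and $S$ commute. After an orthogonal change of basis,

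$$X=\mathrm{diag}(x_i),\qquad S=\mathrm{diag}(s_i),\qquad XS=\Lambda=\mathrm{diag}(\lambda_i).$$

The operator $G$ now multiplies the $(i,j)$ entry of a matrix by $g_{ij}=(x_i+x_j)/(s_i+s_j)$.

By homogeneity, we may also multiply the primal matrices by one positive constant and the dual matrices by another. The product of these constants rescales $\mu$, and their ratio rescales all the $g_{ij}$. Since $\max g_{ij}/\min g_{ij}\le\kappa^2$, we can arrange that

$$\tau\mu=1,\qquad \kappa^{-1}\le g_{ij}\le\kappa. \tag{3}$$

With $p_i=(1-\lambda_i)^+$, the definitions of $\mu$ and of the neighbourhood give

$$\sum_i\lambda_i=\frac n\tau,\qquad\sum_ip_i\le\beta,\qquad\lambda_i\ge\frac12. \tag{4}$$

Write $(U_a,V_a)$ and $(U_c,V_c)$ for the scaled $(\Delta X^a,\Delta S^a)$ and $(\Delta X^c,\Delta S^c)$. By the first two equations of (2), each $U$ is orthogonal to each $V$. The third equation becomes

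$$H(XV_a+U_aS)=R,\qquad H(XV_c+U_cS)=-H(U_aV_a), \tag{5}$$

where $R=\mathrm{diag}(r_i)$, with $r_i=1-\lambda_i$ if $\lambda_i\ge1$ and $r_i=\sqrt n\,p_i$ otherwise. By (4),

$$\sum_i\frac{r_i^2}{\lambda_i}\le\sum_i\lambda_i+2n\sum_ip_i^2\le\frac n\tau+2n\beta^2\le\frac{2n}\tau. \tag{6}$$

### 4.2 Step size calculation

Put $D_a=U_aV_c+U_cV_a$ and $D_c=U_cV_c$. By (5),

$$H(X(\alpha)S(\alpha))=\Lambda+\alpha R+H(\alpha^3D_a+\alpha^4D_c). \tag{7}$$

Let $\nu=\nu(\alpha)=\mu(\alpha)/\mu=\tau\mu(\alpha)$. The matrices $D_a$ and $D_c$ have trace zero, and $\sum r_i=n-n/\tau+(\sqrt n-1)\sum p_i$. Taking traces in (7) therefore gives

$$\nu(\alpha)=1-\delta\alpha,\qquad\text{where}\quad\tfrac12\le1-\tau-\beta\tau\le\delta\le1-\tau. \tag{8}$$

In particular, $\mu(\alpha)$ is positive and decreasing on $[0,1]$.

For $\alpha\in[0,1]$, the numbers $\gamma_i=\lambda_i+\alpha r_i$ are positive and satisfy $1-\gamma_i\le(1-\alpha\sqrt n)^+p_i$. Indeed, $\gamma_i\ge1$ if $\lambda_i\ge1$, and otherwise $\gamma_i\ge\lambda_i$ and $1-\gamma_i=(1-\alpha\sqrt n)p_i$. Since $0<\nu\le1$, it follows that

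$$\nu-\gamma_i\le\nu(1-\gamma_i)\le\nu(1-\alpha\sqrt n)^+p_i.$$

For any projector $\Pi$, multiply by $\Pi_{ii}\in[0,1]$ and sum over $i$. With (1), (4) and (7), this yields

$$\mathrm{Tr}\,\Pi\big(\nu I-X(\alpha)S(\alpha)\big)\le\beta\nu(1-\alpha\sqrt n)^+-\mathrm{Tr}\,\Pi(\alpha^3D_a+\alpha^4D_c). \tag{9}$$

Let $\psi(D)\ge0$ be the maximum of $-\mathrm{Tr}(\Pi D)$ over all projectors. Inequality (9) suggests the test

$$\alpha^3\psi(D_a)+\alpha^4\psi(D_c)\le\beta\,\nu(\alpha)\min\{1,\alpha\sqrt n\}. \tag{10}$$

**Lemma 4.1** *Every $\bar\alpha\in(0,1]$ that satisfies (10) is admissible.*

*Proof* The left side of (10) divided by $\min\{1,\alpha\sqrt n\}$ is non-decreasing for $\alpha>0$, while $\nu$ decreases. Hence (10) holds on all of $[0,\bar\alpha]$. On this interval, (9) gives

$$\mathrm{Tr}\,\Pi\big(\nu I-X(\alpha)S(\alpha)\big)\le\beta\nu\qquad\text{for every projector }\Pi.$$

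If $X(\alpha)S(\alpha)z=0$ for a unit vector $z$, the choice $\Pi=zz^{\mathrm T}$ would give $\nu\le\beta\nu$, which is false. So $X(\alpha)$ and $S(\alpha)$ stay nonsingular, and by continuity they stay positive definite. Lemma 2.1 with $\theta=\nu$ now shows that the point lies in $\mathcal N_1(\tau,\beta)$. The condition on $\mu(\bar\alpha)$ follows from (8). ∎

*Remark.* Diagonalizing $H(D)$ shows that $\psi(D)=\|H(D)^-\|_1$. Thus (10) is the test $g(\alpha)\le0$ of [15, (20)–(21)], with the matrix products symmetrized. It is proposed there as a way to compute the step, and Theorem 4.4 covers this rule too.

### 4.3 Technical results

**Lemma 4.2** *Let $U,V\in\mathcal S^n$ satisfy $U\bullet V=0$ and $H(XV+US)=M$. Then*

$$\sum_{i,j}\Big(\frac{U_{ij}^2}{g_{ij}}+g_{ij}V_{ij}^2\Big)=\sum_{i,j}\frac{4M_{ij}^2}{(x_i+x_j)(s_i+s_j)}. \tag{11}$$

*Consequently, under (3), $\ \|U\|_F^2+\|V\|_F^2\le\kappa\sum_{i,j}M_{ij}^2/\sqrt{\lambda_i\lambda_j}$.*

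*Proof* Entrywise, $(s_i+s_j)U_{ij}+(x_i+x_j)V_{ij}=2M_{ij}$. Square this, divide by $(x_i+x_j)(s_i+s_j)$ and sum. The cross terms add up to $2\,U\bullet V=0$, which proves (11). The inequality follows from (3) and $(x_i+x_j)(s_i+s_j)\ge4\sqrt{\lambda_i\lambda_j}$. ∎

For $M=0$ the lemma forces $\Delta X=\Delta S=0$, and then $\Delta y=0$ by linear independence. Hence the square linear system (2) is uniquely solvable.

**Lemma 4.3** *The step $\alpha_0=\beta\tau/(\kappa\sqrt n)$ satisfies (10).*

*Proof* Put $a^2=\|U_a\|_F^2+\|V_a\|_F^2$ and $c^2=\|U_c\|_F^2+\|V_c\|_F^2$, with $a,c\ge0$. Apply Lemma 4.2 to the two equations in (5), using (6) and $\lambda_i\ge1/2$:

$$a^2\le\frac{2\kappa n}\tau,\qquad c^2\le2\kappa\|U_aV_a\|_F^2\le\frac{\kappa a^4}2.$$

For $\alpha=\alpha_0$ these give

$$\alpha^2a^2\le\frac{2\beta^2\tau}\kappa=2\beta\alpha\sqrt n,\qquad\alpha^2c^2\le\beta^2\tau a^2\le\frac{a^2}{16}.$$

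By (1) and the Cauchy–Schwarz inequality, $\psi(D_a)\le ac$ and $\psi(D_c)\le c^2/2$. The left side of (10) is therefore at most

$$\alpha^3ac+\frac{\alpha^4c^2}2\le\alpha^2a^2\Big(\frac14+\frac1{32}\Big)\le\frac9{16}\,\beta\alpha\sqrt n.$$

This proves (10), because $\alpha\sqrt n\le1/8$ and $\nu\ge1-\alpha\ge7/8$. ∎

We can now prove [15, Theorem 5.13] with an explicit constant.

**Theorem 4.4** *Suppose that $\sqrt{\mathrm{cond}(G)}\le\kappa$ at every iteration. Then Algorithm 1 reaches $X^k\bullet S^k\le\varepsilon\,X^0\bullet S^0$ after at most*

$$\Big\lceil\frac{2\kappa\sqrt n}{\beta\tau}\log\frac1\varepsilon\Big\rceil$$

*iterations. The same holds if Step 3 takes the largest $\bar\alpha\in(0,1]$ that satisfies (10).*

*Proof* Both rules are well defined. The test (10) is a closed condition, and so is admissibility, because the eigenvalues of $X(\alpha)S(\alpha)$ are at least $(1-\beta)\nu(1)>0$ along admissible steps. By Lemmas 4.1 and 4.3, either rule gives an admissible step $\bar\alpha\ge\alpha_0$. So the iterates stay in $\mathcal N_1(\tau,\beta)$, and by (8) each iteration multiplies the duality gap by at most $1-\alpha_0/2\le e^{-\alpha_0/2}$. ∎

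**Corollary 4.5** *For fixed $\tau$ and $\beta$, and with either step rule, Algorithm 1 needs $\mathcal O(\sqrt n\log\varepsilon^{-1})$ iterations with the NT direction and $\mathcal O(n\log\varepsilon^{-1})$ iterations with the HKM directions.*

*Proof* For NT, the scaled $X$ and $S$ are proportional, so $\mathrm{cond}(G)=1$. For HKM, one of them is a multiple of $I$, so $\mathrm{cond}(G)=\max\lambda_i/\min\lambda_i\le2n/\tau$ by (4). ∎

## 5. A sharper bound for the HKM directions

Section 4 bounded the error against all projectors, although Lemma 2.1 needs only one. For the HKM directions, that projector cannot amplify the large eigenvalues of $\Lambda$, and this removes the condition number.

**Theorem 5.1** *Suppose that Algorithm 1, with the largest admissible step, uses $P=X^{-1/2}$ or $P=S^{1/2}$ at every iteration. Then it stops after at most $\lceil4\sqrt n\,(\beta\tau)^{-1}\log\varepsilon^{-1}\rceil$ iterations.*

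*Proof* By (8), it suffices to show that $\alpha_1=\beta\tau/(2\sqrt n)$ is admissible. The scaled equations and the neighbourhood condition are symmetric in the primal and dual matrices, so we may assume that the scaled $X$ is a multiple of $I$. In place of (3), choose the two constants so that $\tau\mu=1$, $X=I$ and $S=\Lambda$. Relations (4)–(9) and (11) remain valid, since they do not use the bounds on $g_{ij}$.

*The directions.* For $U,V\in\mathcal S^n$, put $\hat U=U\Lambda^{1/2}$ and $\hat V=\Lambda^{-1/2}V\Lambda^{-1/2}$, so that $UV=\hat U\hat V\Lambda^{1/2}$. Let $m_{ij}=(\lambda_i+\lambda_j)/2=1/g_{ij}$. Then $\|\hat U\|_F^2=\sum m_{ij}U_{ij}^2$, and $\lambda_i\lambda_j\ge m_{ij}/2$ by (4). For $U,V,M$ as in Lemma 4.2, identity (11) therefore gives

$$\|\hat U\|_F^2+\|\hat V\|_F^2\le2\sum_{i,j}\frac{M_{ij}^2}{m_{ij}}.$$

Let $a^2$ and $c^2$ now denote the left side for the predictor and the corrector. The corrector has $M=-H(Y\Lambda^{1/2})$ with $Y=\hat U_a\hat V_a$, so $M_{ij}^2\le m_{ij}(Y_{ij}^2+Y_{ji}^2)/2$ by the Cauchy–Schwarz inequality. Together with (6), this shows that

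$$a^2\le\frac{4n}\tau,\qquad c^2\le2\|Y\|_F^2\le\frac{a^4}2.$$

For $0\le\alpha\le\alpha_1$, it follows that

$$\alpha^2a^2\le2\beta\alpha\sqrt n\le\frac1{16},\qquad\alpha c\le\frac a5,\qquad\alpha a+\alpha^2c\le\frac3{10}.$$

Since $\|U\|_F\le\sqrt2\,\|\hat U\|_F$, we obtain $X(\alpha)\succeq I/2$ and $S(\alpha)\succeq\Lambda/2$.

*The projector.* Let $\Pi$ be the projector of Lemma 2.1 for $X(\alpha)$, $S(\alpha)$ and $\theta=\nu\le1$, and let $z$ be in its range. Then $X(\alpha)^{-1/2}z$ is a combination of eigenvectors of $X(\alpha)^{1/2}S(\alpha)X(\alpha)^{1/2}$ with eigenvalues below 1. Hence

$$z^{\mathrm T}\Lambda z\le2z^{\mathrm T}S(\alpha)z\le2z^{\mathrm T}X(\alpha)^{-1}z\le4z^{\mathrm T}z.$$

So $\Lambda^{1/2}\Pi$ has spectral norm at most 2, and

$$|\mathrm{Tr}(\Pi UV)|=|\mathrm{Tr}(\hat U\hat V\Lambda^{1/2}\Pi)|\le2\|\hat U\|_F\|\hat V\|_F.$$

As $\nu\ge1-\alpha\ge15/16$, we conclude that

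$$-\mathrm{Tr}\,\Pi(\alpha^3D_a+\alpha^4D_c)\le2\alpha^3ac+\alpha^4c^2\le\frac{11}{25}\,\alpha^2a^2\le\frac{22}{25}\,\beta\alpha\sqrt n\le\beta\nu\alpha\sqrt n.$$

By (9) and Lemma 2.1, the point lies in $\mathcal N_1(\tau,\beta)$ for every $\alpha\in[0,\alpha_1]$. ∎

## 6. Conclusion

One trace identity and one entrywise identity suffice to prove the complexity theorem of [15], for the whole commutative class and for both of its step rules. With the largest admissible step, the same identities give the HKM directions the order of complexity of the NT direction. We make no such claim for the step rule (10) or for the other members of the commutative class.
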